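\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\M{\mathbb{M}}
\def\Lb{\mathbb{L}}
\def\Pc{\mathcal{P}}
\def\Fc{\mathcal{F}}
\def\Ph{\widehat{\mathbb{P}}}
\def\mh{\widehat m}
\def\bh{\widehat\beta}
\def\Ent{\mathbf{H}}
\def\MFG{\mathrm{MFG}}
\def\MFP{\mathrm{MFP}}
\def\sgn{\mathop{\rm sgn}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}

\begin{document}

\title{Planning with a unique equilibrium\\ for path-dependent mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

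\begin{abstract}
In the path-dependent planning problem of Ren, Tan, Touzi and Yang, a reward is a solution as soon as one of its mean field equilibria carries $\mu_0$ to $\mu_1$. We ask for a reward, depending only on the path of the agent, which has no other equilibrium. Consider unconstrained drift control with a strongly convex cost of quadratic growth, Lipschitz in the population law for the total variation distance. If the cost is separated, or if $\mu_0$ is atomless, we prove that such a reward exists whenever the original problem is solvable. No monotonicity or smallness is required. In the linear quadratic case with an $L$-Lipschitz coupling, the least entropy of such a unique equilibrium is of exact order $L$ in the worst case, as $L\to\infty$. Examples show that terminal rewards do not suffice, and that the result fails for H\"older couplings with a time-integrable constant. We also treat controlled diffusion, allowing the reward to take the value $-\infty$.
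\end{abstract}

\section{Introduction}

The planning problem of P.-L. Lions \cite{Lions} prescribes both ends of a mean field game (MFG). Given two distributions $\mu_0$ and $\mu_1$ on $\R^d$, it asks for a solution of
\begin{align*}
-\partial_t u-\tfrac12\Delta u-H(x,\nabla u)+f(x,m)&=0,\\
\partial_t m-\tfrac12\Delta m+\nabla\cdot\big(m\nabla_zH(x,\nabla u)\big)&=0,
\qquad m_0=\mu_0,\quad m_1=\mu_1 .
\end{align*}
The terminal value $u(1,\cdot)$ is part of the unknown, and represents a reward announced by a planner. For monotone couplings, see Achdou, Camilli and Capuzzo-Dolcetta \cite{ACCD} and Porretta \cite{Porretta}, and in the first order case Graber, M\'esz\'aros, Silva and Tonon \cite{GMST} and Orrieri, Porretta and Savar\'e \cite{OPS}. Recently, Bayraktar, Ding and Horikawa \cite{BDH} obtained terminal rewards without monotonicity for kinetic dynamics with an interacting drift. Hern\'andez and Tangpi \cite{HT} studied the cooperative transport problem under McKean--Vlasov dynamics.

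Ren, Tan, Touzi and Yang \cite{RTTY} allow the reward to depend on the whole path of the agent. Their main result \cite[Theorems 2.5, 3.2 and 4.3]{RTTY} relates solutions of the planning problem to embeddings, that is, to laws of controlled processes with marginals $\mu_0$ and $\mu_1$. It builds on the contract theory of Sannikov \cite{Sannikov}, Cvitani\'c, Possama\"i and Touzi \cite{CPT}, and Elie, Mastrolia and Possama\"i \cite{EMP}. Its conclusion is that \emph{some} equilibrium ends at $\mu_1$. Without monotonicity, the same reward may have other equilibria, and these may miss the target.

The purpose of this paper is to replace \emph{some} equilibrium by \emph{the only} equilibrium. Borrowing a word from implementation theory, we call a reward a \emph{full} solution if it has exactly one equilibrium and this equilibrium ends at $\mu_1$. The reward remains a function of the individual path, so the planner cannot react to the behaviour of the population.

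Our main result, Theorems \ref{thm:LQ} and \ref{thm:drift}, concerns unconstrained drift control, with the admissible laws and rewards of \cite{RTTY}. The cost is strongly convex with quadratic growth in the control. It is Lipschitz in the population law for the total variation distance, with an arbitrarily large constant. We assume either that the cost separates the control from the population law, as in the system above, or that $\mu_0$ is atomless. Then \emph{a full solution exists if and only if a solution exists}, and this is equivalent to a static condition on $(\mu_0,\mu_1)$. Moreover, every $\eps$-equilibrium of our reward, $\eps\le1$, is within relative entropy $O(\eps)$ of the equilibrium. The case of a non-separated cost together with atoms in $\mu_0$ is left open.

We keep the reward which \cite{RTTY} attaches to an embedding; what is new is the choice of the embedding. In a MFG, a perturbation travels backward in time through anticipation and forward through the state. We cut the forward link by using an embedding which, outside a rare event, quickly forgets everything except its starting point. The remaining backward system of inequalities has only the zero solution.

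Three further results, all in the linear quadratic setting, show the limits of this theorem. First, for an $L$-Lipschitz coupling our equilibrium has entropy $O(1+L)$ relative to the Wiener measure, and for every solvable pair of marginals this order is optimal in the worst case (Theorem \ref{thm:price}). In particular, the minimum entropy solution of \cite{RTTY} need not be full. Second, there is a smooth Markovian game in which every terminal reward solving the planning problem also has an equilibrium missing the target (Proposition \ref{prop:markov}). Third, the Lipschitz condition, which \cite{RTTY} does not need, cannot be replaced by a H\"older condition with a time-integrable constant (Proposition \ref{prop:holder}).

For a given reward, uniqueness of the equilibrium is known under various monotonicity conditions \cite{LL,GM}, for short horizons \cite{BF}, and in the presence of a suitable common noise \cite{Delarue}. Closest in spirit to our argument is the work of Cirant and Porretta \cite{CP}, where the diffusion compensates for a mild lack of monotonicity. Here the planner creates as much mixing as the coupling requires. The demand for a unique equilibrium, and its cost, are classical themes for contracts with finitely many agents, see Ma \cite{Ma} and Winter \cite{Winter}.

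Section \ref{sec:LQ} treats the linear quadratic setting, and Section \ref{sec:drift} general drift control. Section \ref{sec:vol} covers controlled diffusion, with square integrable characteristics and rewards in $\R\cup\{-\infty\}$.

\medskip

\noindent{\bf Notations.} Let $X$ be the canonical process on $\Omega=C([0,1],\R^d)$, and $\P_0$ the Wiener measure with initial law $\mu_0$. The canonical filtration $(\Fc_t)$ is augmented under $\P_0$, except in Section \ref{sec:vol}. We write $\M$ for the set of Borel flows in $\Pc(\R^d)$, $m^\P_t:=\P\circ X_t^{-1}$, and $\mu(\phi):=\int\phi\,d\mu$. The standard Gaussian density on $\R^d$ is $p$. The total variation distance is $\|\P-\Q\|:=\sup_E|\P(E)-\Q(E)|$, and $\Ent(\P|\Q)$ is the relative entropy. We use Pinsker's inequality $2\|\P-\Q\|^2\le\Ent(\P|\Q)$, and
\begin{align}
\E^\P[g]&\le\Ent(\P|\Q)+\ln\E^\Q[e^g]\qquad(g\ge0),\label{DV}\\
\big|\E^\P[g]-\E^\Q[g]\big|&\le\big(\|g\|_{\Lb^2(\P)}+\|g\|_{\Lb^2(\Q)}\big)\,\Ent(\P|\Q)^{1/2}.\label{Hel}
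\end{align}
The latter follows from the Cauchy--Schwarz inequality and $\int(\sqrt{d\P}-\sqrt{d\Q})^2\le\Ent(\P|\Q)$.

\section{Full MFG planning: the linear quadratic setting}\label{sec:LQ}

\subsection{The path-dependent game and its full solutions}

Let $\Pc_e(\mu_0)$ be the set of laws $\P$ with $m^\P_0=\mu_0$ and $\Ent(\P|\P_0)<\infty$. By Girsanov theory under finite entropy \cite{Follmer,Leonard}, these are exactly the laws under which $X_0\sim\mu_0$ and $dX_t=\beta^\P_tdt+dW^\P_t$, with a Brownian motion $W^\P$ and a drift in $\Lb^2(dt\otimes\P)$. Moreover $\Ent(\P|\P_0)=\frac12\E^\P\int_0^1|\beta^\P_t|^2dt$. The admissible laws of \cite{RTTY} form the subset
\[
\Pc_2(\mu_0):=\Big\{\P\sim\P_0:\ m_0^\P=\mu_0,\ \ \ln\frac{d\P}{d\P_0}\in\Lb^1(\P_0),\ \ \frac{d\P}{d\P_0}\in\Lb^2(\P_0)\Big\}.
\]
This set is stable under changes of measure which keep the initial law and have a bounded log-density. The embeddings are the elements of $\Pc_2(\mu_0,\mu_1):=\{\P\in\Pc_2(\mu_0):m^\P_1=\mu_1\}$. The set $\Xi$ of rewards consists of the measurable $\xi:\Omega\to\R$ with $\E^\P[\xi^+]<\infty$ for all $\P\in\Pc_2(\mu_0)$.

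The coupling $f:[0,1]\times\Omega\times\Pc(\R^d)\to\R$ is Borel and non-anticipative, and satisfies $\E^\P\int_0^1|f_t(m_t)|dt<\infty$ for $\P\in\Pc_2(\mu_0)$ and $m\in\M$. With $F(m):=\int_0^1f_t(m_t)dt$, set
\[
J(\xi,m,\P):=\E^\P\Big[\xi-F(m)-\frac12\int_0^1|\beta_t^\P|^2dt\Big],
\qquad V_0(\xi,m):=\sup_{\P\in\Pc_2(\mu_0)}J(\xi,m,\P).
\]

\begin{Definition}\label{def:full}
{\rm(i)} A law $\P\in\Pc_2(\mu_0)$ is an $\eps$-equilibrium of $\xi\in\Xi$ if $J(\xi,m^\P,\P)$ is finite and at least $V_0(\xi,m^\P)-\eps$. The set of equilibria $(\eps=0)$ is $\MFG(\xi,\mu_0)$.

{\rm(ii)} We write $\xi\in\MFP(\mu_0,\mu_1)$ if some element of $\MFG(\xi,\mu_0)$ has terminal law $\mu_1$. If in addition $\MFG(\xi,\mu_0)$ is a singleton, we call $\xi$ a full solution and write $\xi\in\MFP^*(\mu_0,\mu_1)$.
\end{Definition}

Whenever a law $\Ph$ is given, $\mh$ and $\bh$ stand for its flow and its drift. The next lemma is \cite[Theorem 2.5]{RTTY} in the form that we need. We include a short proof.

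\begin{Lemma}\label{lem:gibbs}
Let $\Ph\in\Pc_2(\mu_0)$. Then $\xi\in\Xi$ and $\Ph\in\MFG(\xi,\mu_0)$ if and only if
\begin{equation}\label{gibbs}
\xi=y(X_0)+\ln\frac{d\Ph}{d\P_0}+F(\mh),\quad\P_0\mbox{-a.s., for some }y\in\Lb^1(\mu_0).
\end{equation}
In this case, for all $\P\in\Pc_2(\mu_0)$ and $m\in\M$,
\begin{equation}\label{JLQ}
J(\xi,m,\P)=\mu_0(y)-\Ent(\P|\Ph)-\E^\P[F(m)-F(\mh)].
\end{equation}
\end{Lemma}

\begin{proof}
Assume \eqref{gibbs}. Since $\ln^+x\le x$ and admissible densities are square integrable, $\xi\in\Xi$. Substitution gives \eqref{JLQ}, so that $\Ph$ is an equilibrium.

Conversely, if $\Ph$ is an equilibrium, then $\xi_0:=\xi-\ln\frac{d\Ph}{d\P_0}-F(\mh)\in\Lb^1(\Ph)$. Let $g$ be bounded with $\E^{\Ph}[g|X_0]=0$. For small $|r|$ the law $(1+rg)\Ph$ is admissible, and its payoff against $\mh$ is $\E^{\Ph}[\xi_0]+r\E^{\Ph}[g\xi_0]+O(r^2)$. Hence $\E^{\Ph}[g\xi_0]=0$ for all such $g$, that is, $\xi_0=\E^{\Ph}[\xi_0|X_0]$.
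\end{proof}

\subsection{Forgetful laws}

Let $\Ph\in\Pc_2(\mu_0)$ and $\P\in\Pc_e(\mu_0)$. The density process $D$ of $\P$ with respect to $\Ph$ is continuous, with $D_0=1$. For a stopping time $\tau\le1$, set $\P^\tau:=D_\tau\Ph$. This law agrees with $\P$ on $\Fc_\tau$. Its drift is $\beta^\P$ before $\tau$ and $\bh$ after $\tau$, and by \cite{Follmer,Leonard} again,
\begin{equation}\label{chain}
\Ent(\P^\tau|\Ph)=\frac12\E^\P\int_0^\tau|\beta^\P_t-\bh_t|^2dt,\qquad
\Ent(\P|\P^\tau)=\frac12\E^\P\int_\tau^1|\beta^\P_t-\bh_t|^2dt.
\end{equation}
As $\P^\tau$ may fail to be admissible, we introduce $\tau_l:=1\wedge\inf\{t:D_t\notin(1/l,l)\}$, $l\ge2$. Then $\P$-a.s.\ $\tau_l=1$ for large $l$. Since $D$ is absorbed at zero, Scheff\'e's lemma gives, for $s\in[0,1]$,
\begin{equation}\label{local}
\P^{s\wedge\tau_l}\in\Pc_2(\mu_0)\quad\mbox{and}\quad\|\P^{s\wedge\tau_l}-\P^s\|\longrightarrow0 .
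\end{equation}
Given an integer $n\ge2$, we write $t_k:=k/n$, $I_k:=[t_{k-1},t_k]$, and
\[
u_j:=\Ent(\P|\P^{t_j})^{1/2},\qquad \delta_k:=\sup_{t\in I_k}\|m^\P_t-\mh_t\|.
\]
Thus $u_0^2=\Ent(\P|\Ph)$, while $u_j$ measures only the deviation after time $t_j$.

\begin{Definition}
Let $\eta\in(0,1)$. A law $\Ph\in\Pc_2(\mu_0)$ is $(n,\eta)$-forgetful if it is a sum $\Q+\Q'$ of nonnegative measures such that $\Q'(\Omega)\le\eta$ and, under $\Q/\Q(\Omega)$,
\[
X_t\mbox{ and }\Fc_{t_{k-2}}\mbox{ are conditionally independent given }X_0,\quad\mbox{for all }t\in I_k,\ 2\le k\le n.
\]
\end{Definition}

The uniqueness statements of Theorems \ref{thm:LQ} and \ref{thm:drift} both rest on the following lemma.

\begin{Lemma}\label{lem:absorb}
Let $\Ph$ be $(n,\eta)$-forgetful, and let $\P\in\Pc_e(\mu_0)$ satisfy $4^{n+1}(1+u_0^2)\le\ln(1/\eta)$. Suppose that, for some $\eps\ge0$,
\begin{equation}\label{backward}
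u_j^2\le\eps+\frac{u_j}{10}\sum_{k=j+1}^n\delta_k,\qquad 0\le j<n.
\end{equation}
Then $\Ent(\P|\Ph)\le4^{n+1}\eps$.
\end{Lemma}

\begin{proof}
(i) We first show that
\begin{equation}\label{forward}
\delta_k\le u_{(k-2)^+}+2^{-n}u_0,\qquad 1\le k\le n .
\end{equation}
For $k\le2$ this is Pinsker's inequality. Let $k\ge3$, $t\in I_k$ and $s:=t_{k-2}$, so that $\|\P-\P^s\|\le u_{k-2}$. For a Borel set $E$, let $\varphi(X_0)\in[0,1]$ be the conditional probability of $\{X_t\in E\}$ given $X_0$ under $\Q/\Q(\Omega)$. Since $\P^s$ and $\Ph$ have the same initial law,
\[
\P^s(X_t\in E)-\mh_t(E)=\int(D_s-1)\big(\1_E(X_t)-\varphi(X_0)\big)\,d(\Q+\Q').
\]
The integral against $\Q$ vanishes by conditional independence. Put $g:=d\Q'/d\Ph\in[0,1]$, and recall that $\Ent(\P^s|\Ph)\le u_0^2$. By \eqref{Hel} applied to $g\sgn(D_s-1)$, the remaining integral is bounded in absolute value by
\[
\E^{\Ph}\big[|D_s-1|\,g\big]\le\big(\E^{\P^s}[g]^{1/2}+\eta^{1/2}\big)u_0 .
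\]
With $a:=\ln(1/\eta)$ we have $\eta\le1/a$ and $\E^{\Ph}[e^{ag}]\le1+\eta e^a=2$. Hence $\E^{\P^s}[g]\le(1+u_0^2)/a$ by \eqref{DV}. The last display is therefore at most $2\big((1+u_0^2)/a\big)^{1/2}u_0\le2^{-n}u_0$, which proves \eqref{forward}.

(ii) Let $\bar u:=\max_{j<n}2^ju_j$. By \eqref{forward}, $\delta_k\le5\cdot2^{-k}\bar u$. Then \eqref{backward} yields
\[
u_j\le\sqrt\eps+\frac1{10}\sum_{k>j}\delta_k\le\sqrt\eps+2^{-j-1}\bar u .
\]
Thus $\bar u\le2^n\sqrt\eps+\bar u/2$, and $u_0\le\bar u\le2^{n+1}\sqrt\eps$.
\end{proof}

\subsection{A constructive full solution}\label{subsec:construct}

Let $\rho(dx,dy):=\mu_0(dx)p(y-x)dy$ be the law of $(X_0,X_1)$ under $\P_0$. As in \cite{RTTY}, $\Pi_2(\mu_0,\mu_1)$ is the set of couplings $\pi=\zeta\rho$ of $\mu_0$ and $\mu_1$ with $\zeta>0$ and $\int(|\ln\zeta|+\zeta^2)d\rho<\infty$.

Fix such a $\pi$, an integer $n\ge2$ and $\eta\in(0,1)$. Choose $R>1$ so large that
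\[
\gamma:=(1-1/R)\,\1_{\{|x|\vee|y|\le R\}}\,\pi
\]
has mass at least $1-\eta$, and set $\Q':=\frac{d(\pi-\gamma)}{d\rho}(X_0,X_1)\,\P_0$. The main part $\Q$ depends on two further data, whose freedom will be used in Section \ref{sec:drift}:
\begin{itemize}
\item a measure $\widetilde\gamma=q(x,y)\mu_0(dx)dy$ with the same marginals as $\gamma$, where $q\in\Lb^2(\mu_0\otimes dy)$;
\item a bounded Borel map $v:\R^d\to\R^d$.
\end{itemize}
Under $\Q$, the pair $(X_0,X_1)$ is distributed according to $\widetilde\gamma$, and
\[
X_{t_k}=X_0+t_k\,v(X_0)+n^{-1/2}U_k,\qquad 0<k<n,
\]
where the $U_k$ are uniform on $[-\frac12,\frac12]^d$, independent of each other and of $(X_0,X_1)$. Consecutive points are joined by independent Brownian bridges.

\begin{Proposition}\label{prop:embed}
The law $\Ph:=\Q+\Q'$ belongs to $\Pc_2(\mu_0,\mu_1)$ and is $(n,\eta)$-forgetful. The choice $\widetilde\gamma=\gamma$, $v=0$ is allowed. For this choice, $(X_0,X_1)$ has law $\pi$ under $\Ph$, and
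\begin{equation}\label{entupper}
\Ent(\Ph|\P_0)\le5n\big(d+\Ent(\pi|\rho)\big).
\end{equation}
\end{Proposition}

\begin{proof}
(i) The law of $(X_0,X_1)$ is $\widetilde\gamma+\pi-\gamma$, which has marginals $\mu_0$ and $\mu_1$. Under $\Q$ and given $X_0$, the points $X_{t_1},\dots,X_{t_n}$ and the $n$ centred bridges are independent. On $I_k$, the path is a function of $X_{t_{k-1}}$, $X_{t_k}$ and the $k$-th bridge. This gives the required conditional independence.

With $\Delta_kX:=X_{t_k}-X_{t_{k-1}}$, we have
\begin{equation}\label{densQ}
\frac{d\Q}{d\P_0}=n^{-d/2}\,q(X_0,X_1)\prod_{k=1}^n\frac1{p(\sqrt n\,\Delta_kX)}
\end{equation}
on the event where all $U_k$ lie in $[-\frac12,\frac12]^d$, and the density vanishes elsewhere. The increments are bounded $\Q$-a.e., so that $d\Q/d\P_0\le Cq(X_0,X_1)\in\Lb^2(\P_0)$ for some constant $C$. Since $\zeta/R\le d\Q'/d\P_0\le\zeta$, with $\zeta$ evaluated at $(X_0,X_1)$, we obtain $\Ph\in\Pc_2(\mu_0,\mu_1)$.

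(ii) If $\widetilde\gamma=\gamma$, then $q(x,y)\le\zeta(x,y)p(y-x)\le\zeta(x,y)$, and $q$ is square integrable. For $v=0$ we have $n|\Delta_kX|^2\le d$ when $k<n$, and $n|\Delta_nX|^2\le2n|X_1-X_0|^2+d/2$. As $1/p(z)\le e^{d+|z|^2/2}$,
\[
\ln\frac{d\Q}{d\P_0}\le\ln\zeta+\tfrac32nd+n|X_1-X_0|^2,\qquad\Q\mbox{-a.e.}
\]
The convexity inequality $(x+y)\ln(x+y)\le x\ln2x+y\ln2y$ then gives
\[
\Ent(\Ph|\P_0)\le\ln2+\Ent(\pi|\rho)+\tfrac32nd+n\int|y-x|^2d\pi .
\]
By \eqref{DV}, $\int|y-x|^2d\pi\le4\Ent(\pi|\rho)+2d\ln2$, and \eqref{entupper} follows.
\end{proof}

\begin{Assumption}\label{ass:f}
For some $\ell\in\Lb^1([0,1])$ and all $(t,\omega,\mu,\mu')$,
\[
|f_t(\omega,\mu)-f_t(\omega,\mu')|\le\ell(t)\|\mu-\mu'\|.
\]
\end{Assumption}

This covers, for instance, any Lipschitz function of $\int k_t(\omega,y)\mu(dy)$ with $k$ bounded, measurable and non-anticipative.

\begin{Theorem}\label{thm:LQ}
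Under Assumption \ref{ass:f}, for all $\mu_0,\mu_1\in\Pc(\R^d)$,
\begin{equation}\label{equiv}
\MFP^*(\mu_0,\mu_1)\ne\emptyset\iff\MFP(\mu_0,\mu_1)\ne\emptyset\iff\Pi_2(\mu_0,\mu_1)\ne\emptyset .
\end{equation}
More precisely, let $\pi\in\Pi_2(\mu_0,\mu_1)$, and let $n\ge2$ satisfy $\max_k\int_{I_k}\ell\le\frac1{20}$. Then there is a full solution $\xi$ whose equilibrium $\Ph$ has endpoint law $\pi$ and satisfies \eqref{entupper}. Moreover, $\Ent(\P|\Ph)\le4^{n+1}\eps$ for every $\eps$-equilibrium $\P$ of $\xi$ with $\eps\in[0,1]$.
\end{Theorem}

\begin{proof}
(i) A full solution is a solution, and a solution provides some $\P\in\Pc_2(\mu_0,\mu_1)$. By Jensen's inequality, $\E^{\P_0}[\frac{d\P}{d\P_0}|X_0,X_1]$ is then the density of an element of $\Pi_2(\mu_0,\mu_1)$. As $\ell$ is integrable, the condition on $n$ holds for large $n$. It remains to prove the second part.

(ii) Define $\eta$ by $\ln(1/\eta)=4^{n+1}(2+2\|\ell\|_{\Lb^1})$. Take $\Ph$ from Proposition \ref{prop:embed} with $\widetilde\gamma=\gamma$ and $v=0$, and $\xi$ from \eqref{gibbs} with $y=0$. Then $\Ph$ is an equilibrium. Let $\P$ be an $\eps$-equilibrium and $\Gamma:=F(m^\P)-F(\mh)$. We have $|\Gamma|\le\|\ell\|_{\Lb^1}$, and $u_0<\infty$ by \eqref{JLQ}. Compare $\P$ with $\P^{t_j\wedge\tau_l}$ in \eqref{JLQ} and let $l\to\infty$. By \eqref{chain} and \eqref{local},
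\[
u_j^2\le\eps+\E^{\P^{t_j}}[\Gamma]-\E^\P[\Gamma].
\]
In particular $u_0^2\le1+2\|\ell\|_{\Lb^1}$. Since the two laws agree on $\Fc_{t_j}$, only the part of $\Gamma$ accumulated on $[t_j,1]$ contributes. This part is bounded by $\frac1{20}\sum_{k>j}\delta_k$, so that \eqref{Hel} gives \eqref{backward}. Lemma \ref{lem:absorb} yields $\Ent(\P|\Ph)\le4^{n+1}\eps$. For $\eps=0$ this means $\P=\Ph$.
\end{proof}

\subsection{The entropic cost of full planning}

To show that a reward has a second equilibrium, we use couplings of the form
\begin{equation}\label{potential}
f_t(\omega,\mu)=-w(t)\,\nabla G\big(\mu(\phi)\big)\cdot\phi(\omega_t),
\end{equation}
where $w\ge0$ is integrable, $\phi$ is bounded and Borel with values in a Euclidean space, and $G$ is convex and $C^1$. Set $z^\P_t:=\E^\P[\phi(X_t)]$ and $B_G(z,z'):=G(z)-G(z')-\nabla G(z')\cdot(z-z')$. The next lemma is a version of the known principle that minimizers of a potential are equilibria \cite{LL,BC,HS}.

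\begin{Lemma}\label{lem:pot}
Let $f$ be given by \eqref{potential}, and $\Ph\in\MFG(\xi,\mu_0)$. On the set of all laws with initial marginal $\mu_0$, the functional
\[
\Phi(\P):=\Ent(\P|\Ph)-\int_0^1w(t)B_G\big(z_t^\P,z_t^{\Ph}\big)dt
\]
has a minimizer, and every minimizer belongs to $\MFG(\xi,\mu_0)$. In particular, $\Phi\ge0$ if $\Ph$ is the only equilibrium.
\end{Lemma}

\begin{proof}
The integral term is bounded, so a minimizing sequence has bounded entropy. Along a subsequence its densities converge weakly in $\Lb^1(\Ph)$. For this convergence the entropy is lower semicontinuous, the initial law is preserved, and the integral term is continuous by dominated convergence. Hence a minimizer exists.

Let $\P^*$ be any minimizer and $\Gamma:=F(m^{\P^*})-F(\mh)$. By convexity of $B_G$ in its first argument,
\[
0\le\Phi(\P)-\Phi(\P^*)\le\Ent(\P|\Ph)+\E^\P[\Gamma]-\Ent(\P^*|\Ph)-\E^{\P^*}[\Gamma].
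\]
The only minimizer of $\Ent(\P|\Ph)+\E^\P[\Gamma]$ with initial law $\mu_0$ has density $e^{-\Gamma}/\E^{\Ph}[e^{-\Gamma}|X_0]$ with respect to $\Ph$. As $\Gamma$ is bounded, $\P^*\in\Pc_2(\mu_0)$, and $\P^*$ is an equilibrium by \eqref{JLQ}.
\end{proof}

Let $\mathcal H(f)$ be the infimum of $\Ent(\Ph|\P_0)$ over the equilibria $\Ph$ of all $\xi\in\MFP^*(\mu_0,\mu_1)$. Let $\mathcal H_L$ be the supremum of $\mathcal H(f)$ over the couplings satisfying Assumption \ref{ass:f} with $\ell\equiv L$.

\begin{Theorem}\label{thm:price}
For all $\pi\in\Pi_2(\mu_0,\mu_1)$ and $L\ge2^{10}$,
\[
2^{-20}L\ \le\ \mathcal H_L\ \le\ 100\,(1+L)\big(d+\Ent(\pi|\rho)\big).
\]
\end{Theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:LQ} with $n=\lceil20L\rceil$. For the lower bound, let $N:=\lfloor L/1024\rfloor$ and take a Kuramoto coupling (see \cite{CCS}) of frequency $\sqrt N$ in the first coordinate:
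\[
f_t(\omega,\mu):=-\frac L2\int\cos\big(\sqrt N(\omega^1_t-y^1)\big)\mu(dy).
\]
It satisfies Assumption \ref{ass:f} with $\ell\equiv L$. It has the form \eqref{potential} with $w=1$, $G(z)=\frac L4|z|^2$ and $\phi(x)=(\cos\sqrt Nx^1,\sin\sqrt Nx^1)$. Let $\Ph$ be an equilibrium of some reward, with $\Ent(\Ph|\P_0)\le N/512$. We show that $\Phi$ takes a negative value. By Lemma \ref{lem:pot} and $N/512\ge2^{-20}L$, this proves the theorem. All expectations below are under $\Ph$.

(i) Let $s_j:=j/N$, $\Theta_t:=\sqrt NX^1_t$, and let $W$ be the first coordinate of $W^{\Ph}$. Since $|\cos|+|\sin|\ge1$, there is $a_j\in\R$ with $\E|\cos(\Theta_{s_j}+a_j)|\ge\frac12$. With $\sgn0:=1$, define
\[
\sigma_j:=\sgn\big(\cos(\Theta_{s_j}+a_j)\big)\,\sgn(W_{s_{j+1}}-W_{s_j}),\qquad0\le j<N.
\]
Each $\sigma_j$ is an $\Fc_{s_{j+1}}$-measurable fair sign independent of $\Fc_{s_j}$. Hence $\sigma=(\sigma_j)$ is uniform on $\{\pm1\}^N$ and independent of $X_0$. The $2^N$ laws obtained by conditioning $\Ph$ on the value of $\sigma$ therefore have initial marginal $\mu_0$ and entropy $N\ln2$ relative to $\Ph$. The average of $\Phi$ over these laws is
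\begin{equation}\label{avg}
N\ln2-\frac L4\int_0^1\E\big|\E[\phi(X_t)|\sigma]-\E[\phi(X_t)]\big|^2dt\ \le\ N\ln2-\frac L4\Big(\int_0^1h(t)dt\Big)^2,
\end{equation}
where $h(t):=\E[\sigma_j\sin(\Theta_t+a_j)]$ for $t\in[s_j,s_{j+1})$. Here we used the Cauchy--Schwarz inequality, and the fact that $\sin(\Theta_t+a_j)$ is the component of $\phi(X_t)$ along a fixed unit vector.

(ii) The process $\overline W_u:=\sqrt N(W_{s_j+u/N}-W_{s_j})$ is a Brownian motion independent of $\Fc_{s_j}$. For $t=s_j+u/N$ we have $\Theta_t=\Theta_{s_j}+\overline W_u+\sqrt N\int_{s_j}^t\bh^1_sds$. Dropping the last term changes $\int_0^1h$ by at most
\[
N^{-1/2}\,\E\int_0^1|\bh_t|dt\le\big(2\Ent(\Ph|\P_0)/N\big)^{1/2}\le\tfrac1{16}.
\]
By symmetry of $\overline W$,
\[
\E\big[\sigma_j\sin(\Theta_{s_j}+a_j+\overline W_u)\big]=\psi(u)\,\E|\cos(\Theta_{s_j}+a_j)|,\qquad\psi(u):=\E\big[\sgn(\overline W_1)\sin\overline W_u\big].
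\]
Condition on $\overline W_1$, and use $\sin x\ge x-x^3/6$ for $x\ge0$, $\E|\overline W_1|^3=2\E|\overline W_1|$ and $\E|\overline W_1|\ge\frac34$. This gives
\[
\psi(u)=e^{-u(1-u)/2}\,\E\sin(u|\overline W_1|)\ge\tfrac78\cdot\tfrac34\,(u-u^3/3).
\]
Hence $\psi\ge0$ and $\int_0^1\psi\ge\frac14$, so that $\int_0^1h\ge\frac18-\frac1{16}=\frac1{16}$. The right-hand side of \eqref{avg} is thus at most $N\ln2-L/1024<0$.
\end{proof}

\begin{Remark}{\rm
The embedding $\zeta(X_0,X_1)\P_0$ of \cite[Proposition 2.7 and Corollary 2.8]{RTTY} has entropy $\Ent(\pi|\rho)$, whatever the coupling. For the above coupling and large $L$, no reward has it as its only equilibrium.}
\end{Remark}

\subsection{Terminal rewards and H\"older couplings}

We first show that path dependence is needed, even if one only wants all equilibria to reach the target. The use of a symmetry to produce a second minimizer is classical, see e.g.\ \cite{BC}.

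\begin{Proposition}\label{prop:markov}
Let $d=1$, let $\mu_0$ be the Dirac mass at $0$ and $\mu_1$ the standard Gaussian law, and let $f_t(\omega,\mu)=-\frac L2\mu(\sin)\sin\omega_t$. Then $0\in\MFP(\mu_0,\mu_1)$. For $L$ large enough, every $\xi=g(X_1)\in\MFP(\mu_0,\mu_1)$ has an equilibrium whose terminal law is not $\mu_1$.
\end{Proposition}

\begin{proof}
The coupling has the form \eqref{potential} with $w=1$, $\phi=\sin$ and $G(z)=\frac L4z^2$. It vanishes along symmetric flows, so $\P_0$ is an equilibrium of the zero reward. Set
\[
\Psi(\P):=\Ent(\P|\P_0)-\frac L4\int_0^1(z^\P_t)^2dt .
\]
The law $\P':=\big(1+\frac12\sin(X_{1/2}-\frac12X_1)\big)\P_0$ lies in $\Pc_2(\mu_0,\mu_1)$, since $X_{1/2}-\frac12X_1$ is symmetric and independent of $X_1$ under $\P_0$. The continuous function $z^{\P'}$ satisfies
\[
z^{\P'}_{1/2}=\tfrac12\,\E^{\P_0}\big[\sin^2(X_{1/2}-\tfrac12X_1)\big]\,\E^{\P_0}\big[\cos\tfrac12X_1\big]>0 .
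\]
Take $L$ so large that $\Psi(\P')<0$.

Suppose that all equilibria of $\xi=g(X_1)\in\MFP(\mu_0,\mu_1)$ end at $\mu_1$, and define $\Phi$ from one of them. By \eqref{gibbs}, $g\in\Lb^1(\mu_1)$ and $\Phi-\Psi$ is constant on $\Pc_2(\mu_0,\mu_1)$. A minimizer $\P^*$ of $\Phi$ is an equilibrium. Hence $\P^*\in\Pc_2(\mu_0,\mu_1)$ and $\Psi(\P^*)<0=\Psi(\P_0)$. Its image $\P^-$ under $\omega\mapsto-\omega$ is an embedding with the same value of $\Psi$, so it is also a minimizer and an equilibrium.

Let $S:=\frac L2\int_0^1z^{\P^*}_t\sin X_t\,dt$. By \eqref{gibbs}, the densities of $\P^*$ and $\P^-$ with respect to $\P_0$ are proportional to $e^{g(X_1)+S}$ and $e^{g(X_1)-S}$. By reflection, the latter is also proportional to $e^{g(-X_1)-S}$. So the odd function $g(x)-g(-x)$ is a.e.\ constant, and $g$ is a.e.\ even.

The law proportional to $e^{g(X_1)}\P_0$ is then symmetric. It is admissible because $S$ is bounded, and it is an equilibrium by Lemma \ref{lem:gibbs}. It ends at $\mu_1$, so $g$ is a.e.\ constant. As $\P^*$ also ends at $\mu_1$,
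\[
\E^{\P_0}[e^S|X_1=x]=\E^{\P_0}[e^S]\quad\mbox{for a.e. }x .
\]
Given $X_1=x$, the process $X_t$ is $tx$ plus a Brownian bridge. By the Riemann--Lebesgue lemma and dominated convergence, the left-hand side tends to $1$ as $x\to\infty$. Thus $\E^{\P_0}[e^S]=1$, while $\E^{\P_0}[S]=0$. This forces $S=0$ and $\P^*=\P_0$, a contradiction.
\end{proof}

Next, the exponent one in Assumption \ref{ass:f} cannot be lowered. In the example, $\ell$ is integrable but unbounded.

\begin{Proposition}\label{prop:holder}
Let $\alpha\in(0,1)$ and $\Pi_2(\mu_0,\mu_1)\ne\emptyset$. There is a coupling with $|f_t(\omega,\mu)-f_t(\omega,\mu')|\le\ell(t)\|\mu-\mu'\|^\alpha$, $\ell\in\Lb^1([0,1])$, for which $\MFP(\mu_0,\mu_1)\neq\emptyset$ and $\MFP^*(\mu_0,\mu_1)=\emptyset$.
\end{Proposition}

\begin{proof}
In \eqref{potential}, take $\phi(x)=\sin x^1$, $G(z)=|z-\bar z|^{1+\alpha}$ with $\bar z:=\mu_1(\phi)$, and $w(t)=(1-t)^{-\vartheta}$ with $\frac{1+\alpha}2<\vartheta<1$. The H\"older bound holds with $\ell$ a multiple of $w$. Solutions exist by Lemma \ref{lem:gibbs} and Proposition \ref{prop:embed}.

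Let $\Ph\in\Pc_2(\mu_0,\mu_1)$ be an equilibrium of some reward. Set $g:=\phi(X_1)-\E^{\Ph}[\phi(X_1)|X_0]$ and $a:=\E^{\Ph}[g^2]$, which is positive since $\Ph\sim\P_0$. For $0<r<\frac12$, the law $\P_r:=(1+rg)\Ph$ starts from $\mu_0$ and $\Ent(\P_r|\Ph)\le ar^2$. As $\E^{\Ph}|X_1-X_t|=O(\sqrt{1-t})$, there is $C$ independent of $r$ and $t$ such that
\[
|z^{\Ph}_t-\bar z|+|z^{\P_r}_t-\bar z-ar|\le C\sqrt{1-t}.
\]
The map $(x,x')\mapsto B_G(\bar z+x,\bar z+x')$ is continuous, positively homogeneous of degree $1+\alpha$, and equal to $a^{1+\alpha}$ at $(a,0)$. So there is $c\in(0,1)$, independent of $r$, such that $B_G(z_t^{\P_r},z_t^{\Ph})\ge cr^{1+\alpha}$ whenever $1-t\le cr^2$. Since $B_G\ge0$, we get
\[
\Phi(\P_r)\le ar^2-c'r^{3+\alpha-2\vartheta}\quad\mbox{for some }c'>0 .
\]
This is negative for small $r$, and Lemma \ref{lem:pot} provides a second equilibrium.
\end{proof}

\section{Full MFG planning under uncontrolled diffusion}\label{sec:drift}

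\subsection{Formulation of the problem}

Let $c:[0,1]\times\Omega\times\R^d\times\Pc(\R^d)\to\R$ be Borel and non-anticipative, with $\E^\P\int_0^1|c_t(0,m_t)|dt<\infty$ for $\P\in\Pc_2(\mu_0)$ and $m\in\M$. We keep $\Xi$, $V_0$ and Definition \ref{def:full}, now with
\[
J(\xi,m,\P):=\E^\P\Big[\xi-\int_0^1c_t(\beta^\P_t,m_t)dt\Big].
\]

\begin{Assumption}\label{ass:c}
There are $\kappa>0$, $K,\lambda\ge0$ and $\ell\in\Lb^1([0,1])$ such that, for all $(t,\omega,\mu,\mu')$:

{\rm(i)} the map $b\mapsto c_t(b,\mu)-\frac\kappa2|b|^2$ is convex, and $|c_t(b,\mu)-c_t(0,\mu)|\le K(1+|b|^2)$;

{\rm(ii)} the map $b\mapsto c_t(b,\mu)-c_t(b,\mu')$ is Lipschitz with constant $\lambda\|\mu-\mu'\|$, and its absolute value at $b=0$ is at most $\ell(t)\|\mu-\mu'\|$.
\end{Assumption}

Separated costs correspond to $\lambda=0$. The case $\lambda>0$ includes interaction through the drift, $c_t(b,\mu)=\frac12|b-b^0_t(\omega,\mu)|^2$, with $b^0$ bounded and Lipschitz in $\mu$.

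Given $\Ph\in\Pc_2(\mu_0)$, let $Z_t$ be the element of least norm in $\partial_bc_t(\bh_t,\mh_t)$. By convexity and quadratic growth, $|Z_t|\le C(1+|\bh_t|)$. The reward of \cite[Theorem 3.2]{RTTY} can be written
\begin{equation}\label{reward}
\xi:=\int_0^1Z_t\cdot(dX_t-\bh_tdt)+\int_0^1c_t(\bh_t,\mh_t)dt .
\end{equation}
For $m\in\M$, set $\Delta c_t(b):=c_t(b,m_t)-c_t(b,\mh_t)$ and
\[
B_t(b):=c_t(b,\mh_t)-c_t(\bh_t,\mh_t)-Z_t\cdot(b-\bh_t)\ \ge\ \tfrac\kappa2|b-\bh_t|^2 .
\]

\begin{Lemma}\label{lem:verif}
Under Assumption \ref{ass:c}, the reward \eqref{reward} satisfies
\begin{equation}\label{Jgen}
J(\xi,m,\P)=-\E^\P\int_0^1\big(B_t(\beta^\P_t)+\Delta c_t(\beta^\P_t)\big)dt\in[-\infty,\infty),\qquad\P\in\Pc_e(\mu_0),\ m\in\M.
\end{equation}
Moreover, $\xi\in\Xi$ and $\Ph\in\MFG(\xi,\mu_0)$.
\end{Lemma}

\begin{proof}
Let $M:=\int_0^\cdot Z_t\cdot dW^\P_t$ and $\bar B:=\int_0^1B_t(\beta^\P_t)dt$. The random variable in $J$ equals $M_1-\bar B-\int_0^1\Delta c_t(\beta_t^\P)dt$, and the last term is integrable. For some constant $C$,
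\[
\langle M\rangle_1\le C\Big(1+\int_0^1|\beta^\P_t|^2dt+\bar B\Big).
\]
Since $\E^\P\exp\big(\frac1C(M_1-\frac1{2C}\langle M\rangle_1)\big)\le1$, the positive part of $M_1-\frac12\bar B$ is integrable. If $\E^\P[\bar B]=\infty$, both sides of \eqref{Jgen} are therefore $-\infty$. Otherwise $M$ is a martingale and \eqref{Jgen} holds as well. For $\P\in\Pc_2(\mu_0)$ the running cost is integrable, so $\xi\in\Xi$. Taking $m=\mh$ shows that $\Ph$ is an equilibrium.
\end{proof}

\subsection{Forgetful embeddings with small local energy}

When $\lambda>0$, the effective strength of the coupling on $I_k$ is $\int_{I_k}(\ell+\lambda|\bh_t|)dt$. For the embedding used in Theorem \ref{thm:LQ} this is not small, because the whole displacement takes place during $I_n$. If $\mu_0$ is atomless, we use the classical device of purification. The starting point, which the agent cannot influence, selects an approximate destination, and the displacement is spread over $[0,1]$.

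\begin{Proposition}\label{prop:energy}
Let $\mu_0$ be atomless, $\pi\in\Pi_2(\mu_0,\mu_1)$ and $r\in(0,1]$. There is a constant $C_1=C_1(d,r,\pi)>0$ with the following property. For all $n\ge2$ and $\eta\in(0,1)$, some $(n,\eta)$-forgetful $\Ph\in\Pc_2(\mu_0,\mu_1)$ satisfies
\begin{equation}\label{energy}
\E^{\P'}\int_{t_j}^{t_k}|\bh_t|^2dt\le60\big(\Ent(\P'|\Ph)+C_1(k-j)+r^2n\big)
\end{equation}
for all $0\le j<k\le n$ and all probability measures $\P'\ll\Ph$.
\end{Proposition}

\begin{proof}
(i) Let $\gamma$ and $\Q'$ be as in Section \ref{subsec:construct}. Partition $\R^d$ into the cubes $\square_a:=a+[0,r/\sqrt d)^d$, where $a$ ranges over the lattice $(r/\sqrt d)\mathbb Z^d$. Let $i=(a,a')$ range over the finitely many pairs with $g_i:=\gamma(\square_a\times\square_{a'})>0$, and set $v_i:=a'-a$. The first marginal $\gamma_0$ of $\gamma$ is atomless. Hence there are disjoint Borel sets $E_i\subset\square_a$ with $\gamma_0(E_i)=g_i$. Let $q_i$ be the Lebesgue density of $\gamma(\square_a\times(\,\cdot\,\cap\square_{a'}))$, and define
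\[
\widetilde\gamma(dx,dy):=\sum_i\1_{E_i}(x)\gamma_0(dx)\,\frac{q_i(y)}{g_i}dy,\qquad v:=\sum_iv_i\1_{E_i}.
\]
The measure $\widetilde\gamma$ has the same marginals as $\gamma$.

On $\square_a\times\square_{a'}$ we have $|y-x-v_i|\le r\le1$, and therefore $p(y-x)\le Ce^{-3|v_i|^2/8}$ for a numerical constant $C$. Since $\gamma\le\zeta\rho$, Minkowski's inequality gives
\[
\|q_i\|_{\Lb^2}\le Ce^{-3|v_i|^2/16}\int_{\square_a}\Big(\int_{\square_{a'}}\zeta(x,y)^2p(y-x)dy\Big)^{1/2}\mu_0(dx).
\]
Apply the Cauchy--Schwarz inequality to the sum over $a'$, then sum over $a$. We obtain
\begin{equation}\label{Sigma}
\sum_ie^{|v_i|^2/8}\|q_i\|_{\Lb^2}\le C(d,r)\|\zeta\|_{\Lb^2(\rho)},
\end{equation}
uniformly in $n$ and $\eta$. In particular $\widetilde\gamma$ has a square integrable density, and Proposition \ref{prop:embed} provides an $(n,\eta)$-forgetful embedding $\Ph=\Q+\Q'$.

(ii) Fix $j<k$ and $\theta:=1/12$. For a finite measure $\nu\ll\P_0$ with density process $Y$, set
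\[
\chi(\nu):=\int(Y_{t_k}/Y_{t_j})^\theta d\nu=\E^{\P_0}\big[Y_{t_k}^{1+\theta}/Y_{t_j}^{\theta}\big],\qquad\mbox{with }0/0:=0.
\]
The function $x^{1+\theta}/y^\theta$ is convex and homogeneous of degree one, so $\chi(\Ph)\le\chi(\Q)+\chi(\Q')$.

For $\Q'$, we use $x^\theta\le1+x^{1/2}$ and $\E^{\P_0}[Y_{t_k}^{3/2}|\Fc_{t_j}]\le Y_{t_j}^{1/2}\E^{\P_0}[Y_{t_k}^2|\Fc_{t_j}]^{1/2}$. They give $\chi(\Q')\le1+\|\zeta\|_{\Lb^2(\rho)}$.

For $\Q$, we work on $\{X_0\in E_i\}$. As in \eqref{densQ}, the ratio $Y_{t_k}/Y_{t_j}$ is the product of the terms $1/p(\sqrt n\Delta_lX)$ over $j<l\le k$, multiplied by $n^{-d/2}q_i(X_1)/g_i$ if $k=n$. With $U_0=U_n:=0$,
\[
\Delta_lX=\frac{v_i}n+\frac{U_l-U_{l-1}}{\sqrt n}+\1_{\{l=n\}}(X_1-X_0-v_i),
\]
so that $n|\Delta_lX|^2\le3\big(|v_i|^2/n+d+\1_{\{l=n\}}r^2n\big)$. It follows that
\[
(Y_{t_k}/Y_{t_j})^\theta\le\Big(1+\sqrt{q_i(X_1)/g_i}\Big)\exp\Big(\frac{|v_i|^2}8+d(k-j)+r^2n\Big),\qquad\Q\mbox{-a.e.}
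\]
Now $\Q(X_0\in E_i,X_1\in dy)=q_i(y)dy$. Moreover $\int q_i(1+\sqrt{q_i/g_i})dy\le g_i+\|q_i\|_{\Lb^2}\le2\|q_i\|_{\Lb^2}$, because the cubes have volume at most one. Summing over $i$ and using \eqref{Sigma}, we conclude that
\[
\chi(\Ph)\le\exp\big(C_1(k-j)+r^2n\big)\quad\mbox{for some }C_1=C_1(d,r,\pi).
\]

(iii) Let $M:=\int_{t_j}^{t_k}\bh_t\cdot dW^{\Ph}_t$ and $V:=\int_{t_j}^{t_k}|\bh_t|^2dt$. Then $\E^{\Ph}[e^{\theta M+\theta V/2}]=\chi(\Ph)$ and $\E^{\Ph}[e^{-\theta M-\theta^2V/2}]\le1$. As $\theta(1-\theta)/4\ge1/60$, the Cauchy--Schwarz inequality yields $\E^{\Ph}[e^{V/60}]\le\chi(\Ph)^{1/2}$. Inequality \eqref{energy} now follows from \eqref{DV}.
\end{proof}

\subsection{Existence of full solutions}

\begin{Theorem}\label{thm:drift}
Let Assumption \ref{ass:c} hold, and suppose that $\lambda=0$ or that $\mu_0$ is atomless. Then the equivalences \eqref{equiv} hold for all $\mu_1\in\Pc(\R^d)$. When these sets are nonempty, there are a full solution $\xi$ of the form \eqref{reward}, with equilibrium $\Ph$, and a constant $C$ such that, for all $\P\in\Pc_e(\mu_0)$ and $\eps\in[0,1]$,
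\begin{equation}\label{stab}
J(\xi,m^\P,\P)\ge V_0(\xi,m^\P)-\eps\quad\Longrightarrow\quad\Ent(\P|\Ph)\le C\eps .
\end{equation}
\end{Theorem}

\begin{proof}
Step (i) of the proof of Theorem \ref{thm:LQ} still shows that $\Pi_2(\mu_0,\mu_1)\ne\emptyset$ is necessary. Conversely, let $\pi\in\Pi_2(\mu_0,\mu_1)$. By Lemma \ref{lem:verif}, it suffices to find an embedding whose reward \eqref{reward} satisfies \eqref{stab}. We take $\Ph$ from Proposition \ref{prop:energy} if $\lambda>0$. If $\lambda=0$, we take it from Proposition \ref{prop:embed}, and all terms below with a factor $\lambda$ are absent. The parameters $r,n,\eta$ are chosen in step (iii).

(i) Let $\P$ satisfy the left-hand side of \eqref{stab}, and write $m:=m^\P$ and $\beta:=\beta^\P$. Since $J(\xi,m,\Ph)$ is finite, so is $J(\xi,m,\P)$. By \eqref{Jgen}, $B(\beta)$ is then integrable for $dt\otimes\P$, and $u_0<\infty$. Define
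\[
\alpha:=\max_k\ \sup\Big\{\Big\|\int_{I_k}\big(\ell(t)+\lambda|\bh_t|\big)dt\Big\|_{\Lb^2(\P')}:\ \Ent(\P'|\Ph)\le u_0^2\Big\}.
\]
By \eqref{energy},
\begin{equation}\label{alpha}
\alpha\le\max_k\int_{I_k}\ell+8\lambda\Big(\frac{u_0^2+C_1}n+r^2\Big)^{1/2}.
\end{equation}
By \eqref{chain}, the supremum includes all the laws $\P^\tau$. Set $\Gamma:=\int_0^1\Delta c_t(\bh_t)dt$ and
\[
\Lambda_t:=B_t(\beta_t)+\Delta c_t(\beta_t)-\Delta c_t(\bh_t)\ \ge\ \tfrac\kappa2|\beta_t-\bh_t|^2-\lambda\|m_t-\mh_t\|\,|\beta_t-\bh_t| .
\]
For every stopping time $\tau\le1$, \eqref{Jgen} reads
\[
-J(\xi,m,\P^\tau)=\E^\P\int_0^\tau\Lambda_tdt+\E^{\P^\tau}[\Gamma].
\]
Compare $\P=\P^1$ with the admissible law $\P^{t_j\wedge\tau_l}$, and let $l\to\infty$. The first term converges by dominated convergence. The second converges by \eqref{local}, since $\|\Gamma\|_{\Lb^2(\P^\tau)}\le n\alpha$ for all $\tau$. As $\P^{t_j}$ and $\P$ agree on $\Fc_{t_j}$, we obtain
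\begin{equation}\label{opt}
\kappa u_j^2\le\eps+\lambda\sum_{k>j}\delta_k\,\E^\P\int_{I_k}|\beta_t-\bh_t|dt+\big(\E^{\P^{t_j}}-\E^\P\big)\Big[\int_{t_j}^1\Delta c_t(\bh_t)dt\Big].
\end{equation}
For $k>j$ we have $\E^\P\int_{I_k}|\beta_t-\bh_t|dt\le\sqrt{2/n}\,u_j$, and $|\Delta c_t(\bh_t)|\le\delta_k(\ell(t)+\lambda|\bh_t|)$ on $I_k$. Hence, by \eqref{Hel},
\begin{equation}\label{backward2}
\kappa u_j^2\le\eps+\big(\lambda\sqrt{2/n}+2\alpha\big)\,u_j\sum_{k>j}\delta_k .
\end{equation}

(ii) We next bound $u_0$ a priori. Take $j=0$ in \eqref{opt}, and use $\delta_k\le1$ together with \eqref{energy} on $[0,1]$:
\[
\kappa u_0^2\le1+\sqrt2\,\lambda u_0+2\|\ell\|_{\Lb^1}+16\lambda\big(u_0^2+(C_1+1)n\big)^{1/2}.
\]
Therefore $u_0^2\le C_2\sqrt n$, where $C_2$ may depend on $r$ but not on $n$, $\eta$, $\eps$ or $\P$.

(iii) First fix $r\in(0,1]$ with $16\lambda r\le\kappa/20$. By \eqref{alpha} and step (ii), we may then fix $n$ so large that $\lambda\sqrt{2/n}+2\alpha\le\kappa/10$ for all $\eta$, $\eps$ and $\P$. Finally, define $\eta$ by $\ln(1/\eta)=4^{n+1}(1+C_2\sqrt n)$. Now \eqref{backward2} implies \eqref{backward} with $\eps/\kappa$ in place of $\eps$. Lemma \ref{lem:absorb} gives \eqref{stab} with $C=4^{n+1}/\kappa$.
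\end{proof}

\section{Full MFG planning under controlled diffusion}\label{sec:vol}

\subsection{Formulation of the problem}

Let $A$ be a Borel set of nonnegative symmetric matrices containing the identity $\mathrm{Id}$. We use the pathwise quadratic variation $\langle X\rangle$ of \cite{Karandikar}, and denote its density by $a$. Let $\Pc^A(\mu_0)$ be the set of laws under which $X_0\sim\mu_0$ and $X$ is an It\^o process with drift $b^\P$, such that
\[
a_t\in A,\quad dt\otimes\P\mbox{-a.e.},\qquad\mbox{and}\qquad\E^\P\int_0^1\big(|b^\P_t|^2+\mathrm{Tr}\,a_t\big)dt<\infty .
\]
This is the first setting of \cite[Section 4]{RTTY} with unconstrained drift, to which we have added the integrability condition.

The cost $c_t(\omega,b,a,\mu)$ is Borel, non-anticipative and bounded from below. For $a\in A\cap\{0,\mathrm{Id}\}$, we assume that $c(\cdot,a,\cdot)$ satisfies Assumption \ref{ass:c} and is bounded at $b=0$. No convexity or continuity in $a$ is needed. A reward is now any measurable map $\xi:\Omega\to\R\cup\{-\infty\}$, and
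\[
J(\xi,m,\P):=\E^\P\Big[\xi-\int_0^1c_t(b_t^\P,a_t,m_t)dt\Big],\qquad\mbox{with }\infty-\infty:=-\infty .
\]
The value $V_0$ and Definition \ref{def:full} are understood with $\Pc^A(\mu_0)$ in place of $\Pc_2(\mu_0)$.

\subsection{Existence of full solutions}

Since the quadratic variation is a function of the path, the planner can impose it. This is the idea behind the forcing contracts of Chiusolo and Hubert \cite{CH} and Chiusolo, Hubert, Possama\"i and Touzi \cite{CHPT}. We use it with an infinite penalty.

\begin{Theorem}\label{thm:vol}
In the above setting, suppose that $\lambda=0$ or that $\mu_0$ is atomless.

{\rm(i)} If $\Pi_2(\mu_0,\mu_1)\ne\emptyset$, then $\MFP^*(\mu_0,\mu_1)\ne\emptyset$.

{\rm(ii)} If $0\in A$, then each of the sets $\MFP^*(\mu_0,\mu_1)$ and $\MFP(\mu_0,\mu_1)$ is nonempty if and only if $\int|y-x|^2d\pi<\infty$ for some coupling $\pi$ of $\mu_0$ and $\mu_1$.
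\end{Theorem}

\begin{proof}
(i) Take $\Ph$ and a Borel version of the reward given by Theorem \ref{thm:drift} for the cost $c(\cdot,\mathrm{Id},\cdot)$. Redefine the reward as $-\infty$ outside $\{\langle X\rangle_t=t\,\mathrm{Id}\mbox{ for all }t\}$. A law in $\Pc^A(\mu_0)$ with $J>-\infty$ is carried by this event, and so belongs to $\Pc_e(\mu_0)$. By \eqref{Jgen}, $\Ph$ is an equilibrium. Since $\Pc_2(\mu_0)\subset\Pc^A(\mu_0)$, \eqref{stab} with $\eps=0$ shows that there is no other.

(ii) The condition is necessary because $\E^\P|X_1-X_0|^2<\infty$ on $\Pc^A(\mu_0)$. Conversely, let $\pi$ be such a coupling.

Suppose first that $\mu_0$ is atomless. On each cube $\square$ of the unit grid, choose a Borel map carrying $\mu_0|_\square$ to $\pi(\square\times\cdot)$. The resulting map $T$ carries $\mu_0$ to $\mu_1$, and $\int|T(x)-x|^2d\mu_0<\infty$. Let $\xi:=0$ on the paths $t\mapsto x+t(T(x)-x)$, and $\xi:=-\infty$ elsewhere. Exactly one law in $\Pc^A(\mu_0)$ is carried by these paths. Its payoff is finite and it ends at $\mu_1$, so $\xi$ is a full solution.

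Suppose now that $\lambda=0$. Fix $0<s<s'<1$ with $\int_s^1\ell<\kappa$. Choose a Borel map $T$ such that $T(x,\cdot)$ carries the Gaussian law $\mathcal N(0,(s'-s)\mathrm{Id})$ to the conditional law $\pi(dy|x)$. Let $\Omega'$ be the set of paths which are constant on $[0,s]$, satisfy $a=\mathrm{Id}$ a.e.\ on $[s,s']$, and are affine on $[s',1]$ with $X_1=T(X_0,X_{s'}-X_0)$. Let $\Ph$ be the law on $\Omega'$ which starts from $\mu_0$ and has no drift on $[s,s']$. It belongs to $\Pc^A(\mu_0)$ and ends at $\mu_1$. Its drift is $\widehat b_t=\1_{\{t>s'\}}(X_1-X_{s'})/(1-s')$. With a bounded selection $Z_t\in\partial_bc_t(0,\mathrm{Id},\mh_t)$, set
\[
\xi:=\int_s^{s'}Z_t\cdot dX_t+\int_0^1c_t(\widehat b_t,a_t,\mh_t)dt\ \ \mbox{on }\Omega',\qquad\xi:=-\infty\ \ \mbox{elsewhere}.
\]
Any $\P\in\Pc^A(\mu_0)$ carried by $\Omega'$ satisfies $\Ent(\P|\Ph)=\frac12\E^\P\int_s^{s'}|b^\P_t|^2dt<\infty$. By strong convexity and $\lambda=0$,
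\[
J(\xi,m,\P)\le-\kappa\Ent(\P|\Ph)-\E^\P[\Gamma],\qquad\Gamma:=\int_0^1\big(c_t(0,a_t,m_t)-c_t(0,a_t,\mh_t)\big)dt,
\]
with equality for $\P=\Ph$. Hence $\Ph$ is an equilibrium. If $\P$ is any equilibrium, its flow $m$ equals $\mh$ on $[0,s]$, so that $|\Gamma|\le\|\P-\Ph\|\int_s^1\ell$. Comparing $\P$ with $\Ph$ and using Pinsker's inequality, we get
\[
\kappa\Ent(\P|\Ph)\le\E^{\Ph}[\Gamma]-\E^\P[\Gamma]\le2\|\P-\Ph\|^2\int_s^1\ell\le\Ent(\P|\Ph)\int_s^1\ell .
\]
Therefore $\P=\Ph$.
\end{proof}

\end{document}
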